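# RUNNING BLOCKS AND THE EXACT PRICE OF ADAPTATION IN SEVERELY ILL-POSED PROBLEMS WITH UNKNOWN NOISE SPECTRUM

Claude

*Autonomous unpublished manuscript*

A sequence from an exponential ellipsoid is observed in independent Gaussian noise with variances $\varepsilon^2r_ke^{\rho k}$. For a known subexponential factor $r$, Cavalier, Golubev, Lepski, and Tsybakov showed that adaptation to the ellipsoid costs a logarithmic factor. We prove that this result cannot be extended to unknown $r$. Suppose only that $r_1=1$ and $|\log(r_{k+1}/r_k)|\le\kappa k^{-\mu}$, with $\rho,\mu,\kappa$ known. If $0<\mu<1$, then among estimators that lose no power of $\varepsilon$ on any ellipsoid, the smallest cost for the worst $r$ is $\exp\{(c+o(1))(\log\varepsilon^{-1})^{(1-\mu)/2}\}$, with an explicit $c$. For $0<\mu\le1$ and a prescribed power-type bound on the risk at zero, we find the smallest maximal risk for each $r$ up to a factor $1+o(1)$. It is given by a water-filling formula and is attained by a studentized running block rule.

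*Key words and phrases:* severely ill-posed problem, coloured noise, adaptive estimation, lower bound, block thresholding, water-filling.

## 1. Introduction

A linear inverse problem with Gaussian noise reduces to a sequence model when the noise covariance is diagonal in the singular basis of the operator. If the singular values decrease exponentially and the noise spectrum varies more slowly, division by the singular values gives

$$X_k=\theta_k+\sigma_k\xi_k,\qquad \sigma_k^2=\varepsilon^2r_ke^{\rho k},\qquad k=1,2,\dots \tag{1}$$

Here $\xi_k$ are i.i.d. $\mathscr N(0,1)$, $\rho>0$, and $\varepsilon\to0$. The positive sequence $r$ collects the subexponential part of the operator and the colour of the noise. We assume that it belongs to

$$\mathcal R=\mathcal R(\mu,\kappa)=\Big\{r:\ \Big|\log\frac{r_{k+1}}{r_k}\Big|\le\frac{\kappa}{k^{\mu}}\ \text{ for all }k\Big\},\qquad 0<\mu\le1,\quad\kappa>0. \tag{2}$$

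Write $\mathcal R_1=\{r\in\mathcal R:r_1=1\}$. The parameter $\theta$ is to be estimated in $\ell^2$ and lies in an ellipsoid

$$\Theta=\Theta(\alpha,L)=\Big\{\theta:\ \sum_{k\ge1}q_ke^{\alpha k}\theta_k^2\le L\Big\},\qquad q_k>0,\quad \frac{q_{k+1}}{q_k}\to1, \tag{3}$$

where $\alpha,L>0$. Put $\gamma=\alpha+\rho$.

For known $r$ and $\Theta$ the minimax rate is $\varepsilon^{2\alpha/\gamma+o(1)}$; see Golubev and Khasminskii [12]. Tsybakov [16] found that adaptation to $\Theta$ costs a logarithmic factor. Cavalier, Golubev, Lepski, and Tsybakov [7] obtained the exact adaptive risk and attained it by thresholding running blocks. Their subexponential sequences are precisely the members of the classes (2). Their estimator does not use $q$, but it does use $r$, and the exponent $\mu$ plays no part in their answer. We ask whether the knowledge of $r$ can be dispensed with as well.

E x a m p l e. Let $U$ be harmonic in $(0,\pi)\times(0,y_0)$ and vanish on the two vertical sides and on the bottom. We want the sine coefficients $\theta_k$ of $U(\cdot,y_0)$. The flux $\partial_yU(\cdot,0)$ has coefficients $k\theta_k/\sinh(ky_0)$. If they are measured with independent Gaussian errors of variances $\varepsilon^2S_k$, we obtain (1) with $\rho=2y_0$ and $r_k=S_k(1-e^{-\rho k})^2/(4k^2)$. The operator is known, but $r$ is known only as well as the spectrum $S_k$ of the instrument.

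Three cases have to be distinguished.

1°. *Only $r$ is unknown.* The minimax rate is attainable; see Section 2.

2°. *Only $\Theta$ is unknown.* The loss is logarithmic [7], [16].

3°. *Both are unknown.* This is the case studied here. Let $\mu<1$, and consider estimators that lose no power of $\varepsilon$ on any ellipsoid (3), for any fixed $r\in\mathcal R_1$. We show that their smallest possible loss, for the worst $r$ and in the sense of an upper limit, is

$$\exp\Big\{\Big(\frac{\alpha}{\gamma}\sqrt{8\kappa\rho}+o(1)\Big)\Big(\frac1\gamma\log\frac1{\varepsilon^2}\Big)^{(1-\mu)/2}\Big\}. \tag{4}$$

This exceeds every power of $\log(1/\varepsilon)$. Under a prescribed bound on the risk at zero we also find the exact asymptotics of the risk for every $r\in\mathcal R_1$ and every $\mu\le1$. For $\mu<1$, a loss of the type (4) is incurred even if in fact $r\equiv1$. For $\mu=1$ and $r=q\equiv1$, the rate of [7] survives but its constant does not.

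The reason is that a false detection at frequency $k$ is exponentially expensive, so its probability must be about $e^{-\rho k}$. Only about $k^\mu$ neighbouring observations are guaranteed to have comparable values of $r$. They suffice to estimate $r_k$ consistently, but for $\mu<1$ they do not suffice at this confidence level.

The work that followed [7] includes the penalized oracle inequalities of Golubev [9], [10] and Cavalier and Golubev [6], in which the variances are known. The closest result that we know is due to Golubev [11]. It treats white noise of unknown scalar level, and the leading term of the oracle inequality is unchanged when there are many residual degrees of freedom. Bauer and Pereverzev [1] learn the error behaviour from a second data set, and Johannes and Schwarz [13] use separate noisy observations of the singular values.

With a single sample and unknown variances, Bauer and Reiß [2] prove, under geometric growth conditions, that the quasi-optimality rule is rate optimal on average over a Gaussian prior. Kindermann, Pereverzyev, and Pilipenko [14] show that the noise condition used in the worst-case analysis of that rule fails almost surely for Gaussian noise and exponential singular values. We know of no earlier lower bound for case 3° beyond the logarithmic one inherited from case 2°.

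Several ingredients are borrowed. Running blocks, and the reduction of the risk to a linear program, come from [7]. Lower bounds through the risk at one point go back to Lepski [15] and Brown and Low [4], and minimax estimation under a constraint at a point to Bickel [3]. Masking a change of the noise variance by a component of the signal is familiar from deconvolution with unknown noise level [5]. Water-filling is Shannon's power allocation for parallel Gaussian channels [8].

## 2. Setting of the problem

Write

$$R^\varepsilon(\hat\theta,\theta,r)=\mathbf E_{\theta,r}\|\hat\theta-\theta\|^2,\qquad R^\varepsilon(\hat\theta,\Theta,r)=\sup_{\theta\in\Theta}R^\varepsilon(\hat\theta,\theta,r).$$

An estimator is a measurable function of $(X_k)$. It may depend on $\varepsilon,\rho,\mu,\kappa$, but the same function is used for all $r$.

It is convenient to divide the data by the most slowly growing variance profile that (2) allows. Set

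$$D_k=\kappa\sum_{i<k}i^{-\mu},\qquad v_k=e^{\rho k-D_k},\qquad u_k=\frac{\sigma_k^2}{v_k}=\varepsilon^2r_ke^{D_k},\qquad \beta_k=\frac{L}{q_ke^{\alpha k}v_k}.$$

With $\nu_k=\theta_k/\sqrt{v_k}$ we have

$$Y_k\stackrel{\rm def}{=}X_k/\sqrt{v_k}=\nu_k+\sqrt{u_k}\,\xi_k .$$

The condition $\theta\in\Theta$ becomes $\sum\nu_k^2/\beta_k\le1$, and $r\in\mathcal R$ becomes

$$0\le\log(u_{k+1}/u_k)\le2\kappa k^{-\mu}. \tag{5}$$

The nonadaptive bandwidth is

$$W=\min\{k:\beta_k\le u_k\}=\min\{k:Le^{-\gamma k}\le\varepsilon^2r_kq_k\}.$$

For $r\in\mathcal R_1$ we have $|\log r_k|\le D_k=o(k)$, and also $\log q_k=o(k)$. Hence $W\sim\gamma^{-1}\log\varepsilon^{-2}$ and $\beta_W\asymp u_W$, uniformly in $r\in\mathcal R_1$.

The minimax risk for known $r$ and $\Theta$ is of order $\sigma_W^2$. The lower bound follows from the single coordinate $k=W$. For the upper bound, project each $X_k$ onto $[-\sqrt{v_k\beta_k},\sqrt{v_k\beta_k}]$. The risk is at most $\sum_{k<W}\sigma_k^2+4\sum_{k\ge W}v_k\beta_k=O(\sigma_W^2)$. This estimator does not use $r$, which settles case 1°.

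An adaptive estimator must be accurate at $\theta=0$, since this point belongs to every ellipsoid. We fix a tolerance $z=z_\varepsilon$ and consider the requirement

$$\sup_{r\in\mathcal R}R^\varepsilon(\hat\theta,0,r)\le z. \tag{6}$$

We assume that

$$\frac{\log z}{\log\varepsilon^2}\longrightarrow\eta,\qquad \frac\alpha\gamma<\eta\le1, \tag{7}$$

and put $\bar\rho=\eta\gamma-\alpha>0$. The main choice is $z=\varepsilon^2$. Then (7) holds for every $\alpha$, and $\bar\rho=\rho$. Values $\eta<1$ correspond to a bounded range of $\alpha$.

Define

$$\Lambda=\log\frac1z,\qquad J=\lceil\Lambda^2\rceil,\qquad t=\log\frac{\sigma_W^2}{z},\qquad s_k=\max(u_k,\beta_k).$$

By (7), $\Lambda\asymp W$ and $t\sim\bar\rho W$, uniformly in $r\in\mathcal R_1$. For small $\varepsilon$ the level $\lambda$ and the threshold $\tau$ are uniquely determined by the water-filling equations

$$\sum_{k\le J}\log_+\frac{\lambda}{s_k}=2t,\qquad \tau=\sum_{k\le J}(\lambda-s_k)_+ . \tag{8}$$

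The exact risk will be

$$\Psi=\Psi_\varepsilon(\alpha,L,r)=H(\tau),\qquad H(x)=\sup\Big\{\|\theta\|^2:\ \theta\in\Theta,\ \sum_k\frac{\theta_k^2}{v_k}\le x\Big\}. \tag{9}$$

Rescaling $\theta$ shows that $H(ax)\le aH(x)$ for $a\ge1$.

To see where (8) comes from, let

$$\phi(x)=(x-1-\log x)\,\mathbf I\{x\le1\},\qquad x>0 .$$

Informally, a signal of energy $x$ can be blamed on noise of level $l$. The cost of this explanation, measured as twice a Kullback–Leibler divergence, is $x/l+\sum_{k\le J}\phi(s_k/l)$. The sum accounts for the observations that are too small for such a level. At $x=\tau$ the cheapest explanation is $l=\lambda$, and it costs exactly $2t$.

## 3. Adaptive estimator and its optimality

Put

$$N=\lceil\log^4\Lambda\rceil,\qquad d=N^{-1/4},\qquad \|Y\|_k^2=\sum_{j=k}^{k+N-1}Y_j^2 .$$

Each running block is compared with the $J$ blocks that follow it, through the statistic

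$$T_k=\inf_{l>0}\bigg\{\frac{\|Y\|_k^2}{l}+N\sum_{i=1}^{J}\phi\bigg(\frac{(1+d)^3\|Y\|_{k+iN}^2}{Nl}\bigg)\bigg\}. \tag{10}$$

Say that $k$ is *kept* if $k\le J$ and

$$\Big(1-\frac1\Lambda\Big)T_k\ \ge\ 2\log\frac{v_k\|Y\|_k^2}{z}+2N^2 . \tag{11}$$

Define $\theta_k^*=X_k\,\mathbf I\{k\text{ is kept}\}$. This estimator depends only on $\rho,\mu,\kappa$, and $z$.

**Theorem 1.** *For all sufficiently small $z$ the estimator $\theta^*$ satisfies* (6). *For every ellipsoid* (3) *such that* (7) *holds,*

$$\limsup_{\varepsilon\to0}\ \sup_{r\in\mathcal R_1}\frac{R^\varepsilon(\theta^*,\Theta,r)}{\Psi_\varepsilon(\alpha,L,r)}\le1 .$$

An improvement by a constant factor, for one ellipsoid and one spectrum, forces a gross violation of (6).

**Theorem 2.** *Assume* (7) *and let $0<\delta<1$. There are $c,C,\varepsilon_0>0$ with the following property. For every $\varepsilon<\varepsilon_0$ and $r\in\mathcal R_1$ there is $r'\in\mathcal R$, satisfying*

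$$r_k\le r_k'\le r_k\exp\big(CW^{(1-\mu)/2}\big)\ \text{ for all }k,\qquad r_k'=r_k\ \text{ for }k>J,$$

*such that for every estimator $\hat\theta$*

$$R^\varepsilon(\hat\theta,\Theta,r)\le(1-\delta)\Psi_\varepsilon(\alpha,L,r)\quad\Longrightarrow\quad R^\varepsilon(\hat\theta,0,r')\ge z\exp\big(cW^{(1+\mu)/2}\big). \tag{12}$$

*If $r\equiv1$, one can take $r'\in\mathcal R_1$.*

The two theorems immediately give the following.

**Corollary 1.** *Under* (7), *the infimum of $R^\varepsilon(\hat\theta,\Theta,r)$ over all estimators satisfying* (6) *is $(1+o(1))\Psi_\varepsilon(\alpha,L,r)$, uniformly in $r\in\mathcal R_1$. The estimator $\theta^*$ attains it simultaneously for all such $r$ and all ellipsoids satisfying* (7).

We next compute $\Psi$ for $r=q\equiv1$. Let

$$H_0(x)=\sup\Big\{\|\theta\|^2:\ \sum e^{\alpha k}\theta_k^2\le L,\ \sum e^{-\rho k}\theta_k^2\le x\Big\}.$$

This is a linear program in the weights $e^{\alpha k}\theta_k^2/L$. The points $(Le^{-\gamma k},Le^{-\alpha k})$ lie on a concave curve through the origin, so for small $x$ the function $H_0$ is their linear interpolation. In particular, $H_0(x)\asymp x^{\alpha/\gamma}$. In this notation, the sharp adaptive risk for known $r\equiv1$, formula (25) of [7], is equivalent to $H_0(2\rho W\varepsilon^2)$. The next theorem says what replaces the factor $2\rho W$.

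**Theorem 3.** *Assume* (7) *and let $r=q\equiv1$. Then $\Psi\sim H_0(\Pi\varepsilon^2)$, where $\Pi$ is as follows.*

(i) *If $\mu=1$, let $a>1$ solve $a-1-\log a=2\bar\rho/\kappa$. Then*

$$\Pi=\Gamma W,\qquad \Gamma=\int_1^a(a^\kappa-x^\kappa)\,dx>2\bar\rho .$$

(ii) *If $0<\mu<1$, put $n=W^\mu/\kappa$. Then*

$$\Pi=2\sqrt{nt}\,\exp\bigg\{2\sqrt{\frac{t}{n-1/\gamma}}-\frac{2\mu\bar\rho}{3}\bigg\}. \tag{13}$$

For $z=\varepsilon^2$ one has $t=\rho W$ here, so in case (ii) $\log\Pi\sim2\sqrt{\kappa\rho}\,W^{(1-\mu)/2}$.

The results of [7] concern a fixed sequence $r$, whereas $r'$ in Theorem 2 depends on $\varepsilon$. The last theorem shows that the loss is not caused by this uniformity. Call a family of estimators *regular* if

$$R^\varepsilon(\hat\theta,0,r)=O(\varepsilon^{2\eta})\quad\text{for each fixed }r\in\mathcal R_1\text{ and each }\eta<1.$$

A family that is not regular loses a power of $\varepsilon$, along a sequence, for some fixed $r$ and all large $\alpha$.

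**Theorem 4.** *Let $0<\mu<1$. For every regular family $\hat\theta$ and every ellipsoid* (3),

$$\sup_{r\in\mathcal R_1}\ \limsup_{\varepsilon\to0}\ \frac{1}{W^{(1-\mu)/2}}\log\frac{R^\varepsilon(\hat\theta,\Theta,r)}{\sigma_W^2}\ \ge\ \frac\alpha\gamma\sqrt{8\kappa\rho}. \tag{14}$$

*The family $\theta^*$ with $z=\varepsilon^2$ is regular and gives equality in* (14) *for all ellipsoids* (3).

R e m a r k 1. Since $\mu$ can be arbitrarily small, Theorem 4 has the following consequence. For no $b<1/2$ is there an estimator, independent of $r$, whose loss relative to the minimax rate is $O(\exp\{\log^b(1/\varepsilon)\})$ for every fixed subexponential $r$ and every ellipsoid.

R e m a r k 2. For $\mu<1$ the tolerance $z$ cannot be omitted from the exact statement. Multiply $z$ by $\exp\{\log^b(1/\varepsilon)\}$ with $(1+\mu)/2<b<1$. This leaves $\eta$ unchanged, but by (13) it divides $\Psi$, for $r=q\equiv1$, by a factor tending to infinity for all admissible $(\alpha,L)$ at once. By contrast, the constant in Theorem 3(i) depends on $z$ only through $\eta$.

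## 4. Proofs

Throughout, $\varepsilon$ is small enough. The positive constants $c,C$ may change from line to line. They, and all the terms $o(\cdot)$ and $O(\cdot)$, are uniform in $r\in\mathcal R_1$ and $\theta\in\Theta$. Put

$$h=W^{(1-\mu)/2},\qquad\Omega=W^{(1+\mu)/2},\qquad\Delta=h+\log W .$$

Since $\mu>0$, the product of $\Delta$ and any power of $\log W$ is $o(\Omega)$. Also put

$$y=\log\frac{\lambda}{u_W},\qquad x_k=\log_+\frac{\lambda}{s_k}\;\mathbf I\{k\le J\},\qquad \omega=\frac\tau\lambda=\sum_k(1-e^{-x_k}),$$

and let $W^*=\min\{k:\beta_k\le\tau\}$.

The ratios of consecutive terms of $v_k$, $\beta_k$, and $v_k\beta_k$ tend to $e^\rho$, $e^{-\gamma}$, and $e^{-\alpha}$. Hence $\beta_k$ is eventually decreasing, and for $j\le k$

$$v_j\le Ce^{-\rho(k-j)/2}v_k,\qquad \beta_k\le Ce^{-\gamma(k-j)/2}\beta_j,\qquad v_k\beta_k\le Ce^{-\alpha(k-j)/2}v_j\beta_j. \tag{15}$$

We also have $v_k\le e^{\rho(k-j)}v_j$.

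### 4.1. Proof of Theorem 1

**Lemma 1.** *Under* (7) *the following statements hold.*

(i) $0<y\le Ch$, $\ \max_kx_k\le Ch$, *and* $\ c\,\Omega\le\omega\le2t$.

(ii) *If $k<W$ and $\beta_k\le W^2\lambda$, then $W-k\le C\Delta$. Moreover, $0\le W-W^*\le C\Delta$, and the sequence $x_k$ is unimodal and vanishes for $k<W^*$.*

(iii) $\Psi\asymp v_{W^*}\tau\asymp v_{W^*}\beta_{W^*}$ *and* $c\sigma_W^2\le\Psi\le e^{C\Delta}\sigma_W^2$. *For every $M\ge0$,*

$$\sum_{|k-W^*|\ge M}v_k\min(\tau,\beta_k)\le Ce^{-cM}\Psi. \tag{16}$$

P r o o f. By (5), (15), and $\beta_W\asymp u_W$,

$$s_k=\beta_k\ge ce^{\gamma(W-k)/2}u_W\quad(k<W),\qquad s_k=u_k\ge u_W\quad(k\ge W). \tag{17}$$

Thus $\sum_k\log_+(u_W/s_k)=O(1)<2t$, and so $y>0$. By (5), $x_{W+i}\ge y/2$ for $0\le i\le\min\{yW^\mu/(4\kappa),J-W\}$. Therefore

$$2t\ge\frac y2\min\Big\{\frac{yW^\mu}{4\kappa},\,J-W\Big\},$$

which gives $y\le Ch$. By (17), $x_k\le y+C\le Ch$. The inequalities $x/(1+x)\le1-e^{-x}\le x$ and $\sum x_k=2t$ give the bounds on $\omega$.

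The first assertion of (ii) follows from (17) and $\lambda\le e^{Ch}u_W$. Since $\beta_W<\lambda\le\tau\le W^2\lambda$, we obtain the bounds on $W^*$. For $k<W^*$ we have $s_k>\tau\ge\lambda$, so $x_k=0$. For $k\ge W^*$ the sequence $s_k$ is the maximum of a decreasing and a nondecreasing sequence. This gives unimodality.

Finally, $\beta_{W^*}\le\tau<\beta_{W^*-1}\le C\beta_{W^*}$, and

$$v_{W^*}\beta_{W^*}\le\Psi\le\sum_kv_k\min(\tau,\beta_k).$$

By (15), the $k$th term of this sum is at most $Ce^{-c|k-W^*|}v_{W^*}\tau$. This proves the first assertion of (iii) and (16). It remains to note that $\sigma_W^2\asymp v_W\beta_W\le Cv_{W^*}\beta_{W^*}$ and $v_{W^*}\tau\le Cv_Wu_W\,\omega e^y$. ∎

The next lemma controls false detections. It uses nothing about the variances except that $u_k$ is nondecreasing.

**Lemma 2.** *For all sufficiently small $z$, all $\theta$, all $r\in\mathcal R$, and all $k\le J$,*

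$$\mathbf E\,\sigma_k^2\xi_k^2\,\mathbf I\{k\text{ is kept}\}\le\frac zJ+d^{-2}v_k\|\nu\|_k^2 .$$

P r o o f. Put $e_j=\sqrt{u_j}\,\xi_j$, so that $\sigma_k^2\xi_k^2\le v_k\|e\|_k^2$. Outside the event $A=\{\|\nu\|_k\le d\|e\|_k\}$ this is at most $d^{-2}v_k\|\nu\|_k^2$. On $A$, since $d\le1/2$,

$$\|e\|_k^2\le4\|Y\|_k^2,\qquad\|Y\|_k^2\le(1+d)^2u_{k+N}\|\xi\|_k^2 .$$

Taking $l=(1+d)^2u_{k+N}$ in (10), we obtain on $A$

$$T_k\le\|\xi\|_k^2+2\sum_{i=1}^JV_i,\qquad V_i=\frac N2\,\phi\bigg(\frac{(1+d)\|Y\|_{k+iN}^2}{Nu_{k+N}}\bigg).$$

If, in addition, $k$ is kept, then (11) gives

$$\sigma_k^2\xi_k^2\le4ze^{-N^2}\exp\Big\{\Big(1-\frac1\Lambda\Big)\Big(\frac{\|\xi\|_k^2}{2}+\sum_{i=1}^JV_i\Big)\Big\}. \tag{18}$$

The variables $\|\xi\|_k^2,V_1,\dots,V_J$ are independent. For $j\ge k+N$ the variable $Y_j^2/u_{k+N}$ is stochastically larger than $\chi_1^2$, whatever $\nu_j$ is. We use the Chernoff bound $\mathbf P\{\chi_N^2\le Nx\}\le e^{-N\phi(x)/2}$ and the relations

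$$\phi(xx')=\phi(x)+\phi(x')+(1-x)(1-x'),\qquad\phi(x)\ge\tfrac12(1-x)^2,\qquad 0<x,x'\le1 .$$

Given $p\ge0$, choose $x\le1$ with $N\phi(x)/2=p$. Then

$$\mathbf P\{V_i>p\}\le\mathbf P\Big\{\chi_N^2\le\frac{Nx}{1+d}\Big\}\le e^{-p}e^{-Nd^2/16}=e^{-p}e^{-\sqrt N/16}.$$

Integration gives $\mathbf Ee^{(1-1/\Lambda)V_i}\le1+\Lambda e^{-\sqrt N/16}$. Hence the expectation of the right-hand side of (18) is at most

$$4ze^{-N^2}\Lambda^{N/2}\exp\big(J\Lambda e^{-\sqrt N/16}\big).$$

Since $N\ge\log^4\Lambda$, this is less than $z/J$ for large $\Lambda$. ∎

For the rest of this subsection put

$$M=\big\lceil\sqrt{\log\Lambda}\,\big\rceil,\qquad\zeta=\max\Big\{1,\ \max_{k\le J+JN}\frac{\|\xi\|_k^2}{N}\Big\}.$$

We have $\mathbf P\{\chi_N^2>N(1+x)\}\le e^{-cN\min(x,x^2)}$ and $\log(J+JN)=o(N)$. A union bound therefore gives $\mathbf E\zeta^2\to1$.

**Lemma 3.** *Let* (7) *hold, $\theta\in\Theta$, and $r\in\mathcal R_1$. Every $k\le W^*+M$ that is not kept satisfies*

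$$\|\nu\|_k^2\le(1+o(1))\,\zeta^2\tau,$$

*where $o(1)$ is nonrandom and does not depend on $k$.*

P r o o f. For $1\le i\le J$ define

$$B_i=\{k+iN,\dots,k+(i+1)N-1\},\qquad \underline x_i=\min_{j\in B_i}x_j,\qquad w_i=e^{\underline x_i}-1 .$$

The blocks $B_i$ cover all but at most $2N$ of the indices with $x_j>0$. By Lemma 1, the maximum and the total variation of $(x_j)$ are at most $Ch$. Hence

$$N\sum_i\underline x_i\ge2t-CNh,\qquad N\sum_i(1-e^{-\underline x_i})\ge\frac{2t-CNh}{1+Ch}\ge c\,\Omega. \tag{19}$$

If $w_i>0$, then $u_j$ and $\beta_j$ are at most $\lambda e^{-\underline x_i}$ on $B_i$. Since $\sum\nu_j^2/\beta_j\le1$, this implies

$$\|Y\|_{k+iN}^2\le\big(1+\sqrt{N\zeta}\,\big)^2\lambda e^{-\underline x_i}\le(1+d)^2N\zeta\lambda e^{-\underline x_i}.$$

Consequently,

$$(1+d)^3\sum_iw_i\|Y\|_{k+iN}^2\le(1+d)^5\zeta\lambda N\sum_i(1-e^{-\underline x_i})\le(1+d)^5\zeta\tau. \tag{20}$$

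Define $p$ by $\|Y\|_k^2=e^p(1+d)^5\zeta\tau$. We claim that $p\le o(1)+\log\zeta$, and we may assume $p\ge0$. For all $x>0$ and $w\ge0$ one has $\phi(x)\ge\log(1+w)-wx$. Apply this to the $i$th term of (10) with $w=e^pw_i$. By (20), the resulting coefficient of $1/l$ is nonnegative. Using convexity in $p$ and then (19), we get

$$T_k\ge N\sum_i\log(1+e^pw_i)\ge N\sum_i\big[\underline x_i+p(1-e^{-\underline x_i})\big]\ge2t-CNh+c\,\Omega p .$$

On the other hand, (11) fails, and Lemma 1 gives $v_k\tau\le Ce^{\rho M+C\Delta}\sigma_W^2$. Therefore

$$\Big(1-\frac1\Lambda\Big)T_k\le2t+2p+2\log\zeta+C(\Delta+N^2).$$

Since $t/\Lambda=O(1)$, the last two displays imply

$$p\le\frac{C(N\Delta+N^2+\log\zeta)}{\Omega}\le o(1)+\log\zeta .$$

Thus $\|Y\|_k^2\le(1+o(1))\zeta^2\tau$. Finally, by (5) and Lemma 1(i),

$$\|Y-\nu\|_k^2\le u_{W+2N}N\zeta\le C\lambda N\zeta=o(\tau)\,\zeta .$$

The triangle inequality completes the proof. ∎

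P r o o f o f T h e o r e m 1. Summing Lemma 2 over $k\le J$ at $\theta=0$ gives (6). Now let $\theta\in\Theta$ and $r\in\mathcal R_1$.

The kept indices $k\le W^*+M$ contribute to the risk at most

$$\sum_{k\le W^*+M}v_ku_k\le C\lambda e^{\rho M}v_{W^*}\le Ce^{\rho M}\Psi/\omega=o(\Psi).$$

For $k>W^*+M$ we have $\|\nu\|_k^2\le\beta_k\le\tau$. By Lemma 2 and (16), the kept indices in this range contribute at most $z+C\sqrt Ne^{-cM}\Psi$. This is $o(\Psi)$, because $z=\sigma_W^2e^{-t}$ and $\sqrt N\le CM^4$.

An index that is not kept contributes $v_k\nu_k^2$ to the loss. If $|k-W^*|>M$, then $\nu_k^2\le2\zeta^2\min(\tau,\beta_k)$, by Lemma 3 for $k<W^*$ and by $\theta\in\Theta$ for $k>W^*$. In view of (16), these indices contribute $o(\Psi)$ to the risk.

It remains to consider the indices in $[W^*-M,W^*+M]$ that are not kept. If there are any, let $k_0$ be the smallest. Since $2M+1\le N$, the block starting at $k_0$ contains all of them. The restriction of $\theta$ to these indices belongs to $\Theta$. By (9) and Lemma 3, its squared norm is at most

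$$H\big(\|\nu\|_{k_0}^2\big)\le(1+o(1))\,\zeta^2\Psi .$$

Taking expectations proves the theorem. ∎

### 4.2. Proof of Theorem 2

Put $\delta_0=\delta/12$. Fix an integer $M$, independent of $\varepsilon$, for which the right-hand side of (16) is at most $\delta_0\Psi/2$. Let $K=W^*-M$. We compare pure noise with a raised spectrum and a random signal observed under the given spectrum.

*The raised spectrum.* Define $r'$ through

$$u_k'=\max\big\{u_k,\ (1-\delta_0)\lambda\,e^{-2(D_K-D_k)_+}\big\},\qquad r_k'=r_ku_k'/u_k. \tag{21}$$

Both sequences under the maximum satisfy (5). So does $u'$, and hence $r'\in\mathcal R$.

We have $u_J\ge(1-\delta_0)\lambda$. Otherwise $x_k\ge\delta_0$ for all $W\le k\le J$, which contradicts $2t=o(J)$. Thus $r_k'=r_k$ for $k\ge J$. Next, (5) gives $u_k\ge u_Ke^{-2(D_K-D_k)_+}$ for all $k$. By Lemma 1,

$$1\le\frac{r_k'}{r_k}\le\frac{\lambda}{u_K}\le\exp\{y+2\kappa(W-K)K^{-\mu}\}\le e^{Ch}.$$

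If $r\equiv1$, then $r_1'=\max\{1,(1-\delta_0)(\lambda/u_K)e^{-D_K}\}=1$, because $D_K/h\to\infty$.

*The signal.* Take a vector that is feasible in (9) for $x=\tau$ and has squared norm at least $(1-\delta_0/2)\Psi$. Delete its coordinates outside $[W^*-M,W^*+M]$ and multiply it by $1-\delta_0$. The resulting vector $\theta^0$, with $\nu_k^0=\theta_k^0/\sqrt{v_k}$, satisfies

$$\sum_k\frac{(\nu_k^0)^2}{\beta_k}\le(1-\delta_0)^2,\qquad\sum_k(\nu_k^0)^2\le(1-\delta_0)^2\tau,\qquad\|\theta^0\|\ge\Big(1-\frac{3\delta_0}{2}\Big)\sqrt\Psi. \tag{22}$$

We add a small component that imitates the raised noise at low frequencies. Put

$$\tilde s_k=\max(u_k,\beta_k/W^2),\qquad m_k=\min(u_k',\tilde s_k).$$

Let $\nu_k=\nu_k^0+g_k$, where the $g_k\sim\mathscr N(0,m_k-u_k)$ are independent of each other and of the noise. Then $g_k=0$ for $k\ge W$, and

$$\mathbf Eg_k^2\le\min(\lambda,\beta_k/W^2)\le\omega^{-1}\min(\tau,\beta_k).$$

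It follows that $\mathbf E\sum g_k^2/\beta_k\le1/W$ and, by (16), $\mathbf E\sum v_kg_k^2\le C\Psi/\omega$. By Markov's inequality and (22), with probability $1-o(1)$,

$$\theta\in\Theta\qquad\text{and}\qquad\|\theta\|\ge(1-2\delta_0)\sqrt\Psi. \tag{23}$$

*The likelihood ratio.* Let $\mathbf Q$ be the law of $Y$ under this prior and the spectrum $r$. Let $\mathbf P'$ be its law under $\theta=0$ and the spectrum $r'$. Thus

$$\mathbf Q=\bigotimes_k\mathscr N(\nu_k^0,m_k),\qquad\mathbf P'=\bigotimes_k\mathscr N(0,u_k'),$$

and only finitely many factors differ. For $Z=\log(d\mathbf Q/d\mathbf P')$, direct computation and $m_k\le u_k'$ give

$$2\mathbf E_{\mathbf Q}Z=\sum_k\frac{(\nu_k^0)^2}{u_k'}+\sum_k\phi\Big(\frac{m_k}{u_k'}\Big), \tag{24}$$

$$\operatorname{Var}_{\mathbf Q}Z=\sum_k\frac{(\nu_k^0)^2m_k}{(u_k')^2}+\frac12\sum_k\Big(1-\frac{m_k}{u_k'}\Big)^2\le2\mathbf E_{\mathbf Q}Z .$$

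On the support of $\nu^0$ we have $u_k'\ge(1-\delta_0)\lambda$. Hence the first sum in (24) is at most $(1-\delta_0)\omega$.

A term of the second sum is nonzero only if $m_k=\tilde s_k<u_k'$. In that case $u_k<u_k'\le\lambda$ and $k\le J$, and the term is at most $\phi(\tilde s_k/\lambda)$. For $k\ge W$ we have $\tilde s_k=s_k$. For $k<W$ the term vanishes unless $\beta_k<W^2\lambda$, which by Lemma 1(ii) holds for at most $C\Delta$ indices. For these indices $\phi(\tilde s_k/\lambda)\le\phi(s_k/\lambda)+2\log W$, since $x\mapsto\phi(e^x)$ is 1-Lipschitz. Finally,

$$\sum_{k\le J}\phi(s_k/\lambda)=\sum_k(x_k-1+e^{-x_k})=2t-\omega .$$

Altogether,

$$\mathbf E_{\mathbf Q}Z\le t-\frac{\delta_0\omega}{2}+C\Delta\log W\le t-\frac{\delta_0\omega}{3}.$$

Since $t/\omega^2=O(W^{-\mu})$, Chebyshev's inequality yields

$$\mathbf Q\{Z\le t-\delta_0\omega/4\}=1-o(1). \tag{25}$$

*Conclusion.* Suppose that $\hat\theta$ satisfies the left-hand inequality in (12). For each $\theta$ satisfying (23),

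$$\mathbf P_{\theta,r}\big\{\|\hat\theta\|<\delta_0\sqrt\Psi\big\}\le\mathbf P_{\theta,r}\big\{\|\hat\theta-\theta\|\ge(1-3\delta_0)\sqrt\Psi\big\}\le\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2 .$$

Together with (25), this shows that the event $F=\{\|\hat\theta\|\ge\delta_0\sqrt\Psi,\ Z\le t-\delta_0\omega/4\}$ has $\mathbf Q(F)\ge\delta/4$. Therefore

$$R^\varepsilon(\hat\theta,0,r')\ge\delta_0^2\Psi\,\mathbf P'(F)\ge\frac{\delta_0^2\delta}{4}\,\Psi e^{-t}e^{\delta_0\omega/4}.$$

By Lemma 1, $\Psi e^{-t}\ge cz$ and $\omega\ge c\,\Omega$. This proves (12). ∎

### 4.3. Proof of Theorem 3

Put $\Pi_0=\tau/u_{W^*}$, so that $\Pi_0\varepsilon^2=\tau e^{-D_{W^*}}$. A vector feasible for $H_0(\Pi_0\varepsilon^2)$ satisfies

$$\theta_k^2\le\min\big\{v_{W^*}\tau e^{\rho(k-W^*)},\ Le^{-\alpha k}\big\}\le Ce^{-c|k-W^*|}\Psi .$$

By this and (16), restricting either $H(\tau)$ or $H_0(\Pi_0\varepsilon^2)$ to vectors supported on $|k-W^*|\le M$ changes it by at most $Ce^{-cM}\Psi$. For fixed $M$ we have $v_k=(1+o(1))e^{\rho k-D_{W^*}}$ on this range, so the two restricted suprema are equivalent. Letting $M\to\infty$ gives $\Psi\sim H_0(\Pi_0\varepsilon^2)$. Since $H_0$ is nondecreasing and $H_0(ax)\le aH_0(x)$ for $a\ge1$, it remains to prove that $\Pi_0\sim\Pi$.

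For $W\le k\le J$ we have $x_k=(y-D_k+D_W)_+$.

(i) Let $\mu=1$. Then $y=O(1)$, and by (17) the indices $k<W$ contribute $O(1)$ to $\sum x_k$ and $O(u_W)$ to $\tau$. For $k\ge W$ we have $D_k-D_W=\kappa\log(k/W)+O(1/W)$. Put $a_\varepsilon=e^{y/\kappa}$. Viewing the sums in (8) as Riemann sums, we obtain

$$\frac{2t}{W}=\kappa(a_\varepsilon-1-\log a_\varepsilon)+o(1),\qquad\frac{\tau}{Wu_W}=\int_1^{a_\varepsilon}(a_\varepsilon^\kappa-x^\kappa)\,dx+o(1).$$

Hence $a_\varepsilon\to a$. Also $u_{W^*}\sim u_W$, since $W-W^*=O(\log W)$. Thus $\Pi_0\sim\Gamma W$. The inequality $\Gamma>2\bar\rho$ follows by integrating $a^\kappa-x^\kappa>\kappa\log(a/x)$ over $1\le x<a$.

(ii) Let $\mu<1$. Now $h\to\infty$ and $nh\asymp\Omega=W/h$. For $0\le i\le C\Omega$,

$$D_{W+i}-D_W=\frac in\Big(1-\frac{\mu i}{2W}+O(h^{-2})\Big).$$

Consequently, for $0<x\le Ch$, the number of $i\ge0$ with $D_{W+i}-D_W<x$ is

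$$\mathcal N(x)=nx\Big(1+\frac{\mu nx}{2W}+O(h^{-2})\Big)+O(1).$$

It follows that

$$\sum_{k\ge W}x_k=\int_0^y\mathcal N(x)\,dx=\frac{ny^2}{2}+\frac{\mu n^2y^3}{6W}+O(n+h).$$

For $0\le i\le C\Delta$ we have

$$D_W-D_{W-i}=\frac in+o(1),\qquad\log\frac{\beta_{W-i}}{u_W}=\Big(\gamma-\frac1n\Big)i+O(1). \tag{26}$$

By Lemma 1(ii), this gives $\sum_{k<W}x_k=y^2/(2(\gamma-1/n))+O(\Delta)$. With $G=\gamma n/(\gamma n-1)\to1$, the first equation in (8) becomes

$$2t=\frac{Gny^2}{2}+\frac{\mu n^2y^3}{6W}+o(\Omega).$$

The cubic term is $O(\Omega)=o(t)$, so $y\sim y_1\stackrel{\rm def}{=}2\sqrt{t/(Gn)}$. Subtract $Gny_1^2/2=2t$ and divide by $Gn(y+y_1)/2\sim ny\asymp\Omega$. This gives

$$y=y_1-\frac{\mu ny^2}{6W}+o(1)=y_1-\frac{2\mu\bar\rho}{3}+o(1). \tag{27}$$

Since $y\to\infty$,

$$\omega=\int_0^y\mathcal N(y-x)e^{-x}\,dx+O(\Delta)\sim ny\sim2\sqrt{nt}.$$

Finally, $\beta_{W^*}\asymp\tau=\omega e^yu_W$. By (26), $(\gamma-1/n)(W-W^*)=y+O(\log W)$, and therefore $D_W-D_{W^*}=(G-1)y+o(1)$. We conclude that

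$$\Pi_0=\omega\,e^{y+D_W-D_{W^*}}\sim2\sqrt{nt}\,e^{Gy}.$$

Since $Gy_1=2\sqrt{t/(n-1/\gamma)}$, formula (13) follows from (27). ∎

### 4.4. Proof of Theorem 4

Assume (7). By Lemma 1,

$$\frac{\Psi}{\sigma_W^2}\asymp\frac{v_{W^*}\beta_{W^*}}{v_W\beta_W},\qquad \frac{\beta_{W^*}}{\beta_W}\asymp\omega e^y .$$

The logarithms of the two ratios involving $\beta$ are $(\alpha+o(1))(W-W^*)$ and $(\gamma+o(1))(W-W^*)$, respectively. For $\mu<1$ we have $W-W^*=O(h)$ and $\log\omega=o(h)$. Hence

$$\log\frac{\Psi}{\sigma_W^2}=\frac\alpha\gamma\,y+o(h). \tag{28}$$

By (5), and since $yW^\mu=o(J)$,

$$2t\ge\sum_{i\ge0}(y-2\kappa W^{-\mu}i)_+\ge\frac{y^2W^\mu}{4\kappa}.$$

Thus $y\le(\sqrt{8\kappa\bar\rho}+o(1))h$. Taking $z=\varepsilon^2$ and applying Theorem 1, we see that $\theta^*$ is regular and that for it the left-hand side of (14) does not exceed the right-hand side.

To prove (14), take $z=\varepsilon^{2\eta}$ with $\alpha/\gamma<\eta<1$. Let $I_i=[4^i/2,\,2\cdot4^i]$ for $i\ge1$. Define $r^0\in\mathcal R_1$ by $r_1^0=r_2^0=1$ and

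$$\log\frac{r_{k+1}^0}{r_k^0}=\begin{cases}-\kappa k^{-\mu},&4^i/2\le k<4^i,\\ \phantom{-}\kappa k^{-\mu},&4^i\le k<2\cdot4^i.\end{cases}$$

Choose $\varepsilon_i$ so that $Le^{-\gamma k}=\varepsilon_i^2r_k^0q_k$ at $k=4^i$.

Let $i$ be large, let $\varepsilon=\varepsilon_i$, and let $r\in\mathcal R_1$ be any sequence that agrees with $r^0$ on $I_i$. We have $W\sim4^i$, and $\beta_k/u_k$ decreases strictly on $I_i$. Hence $W=4^i$. Moreover,

$$u_k=u_W\quad(W/2\le k\le W),\qquad u_k=u_We^{2(D_k-D_W)}\quad(W\le k\le2W).$$

Since $D_{2W}-D_W\asymp h^2$ and $y\le Ch$, we have $u_k\ge\lambda$ for $k\ge2W$. It follows that $t,\lambda,\tau,W^*$, and $\Psi$ are the same for all such $r$. The indices with $x_k>0$ lie within $o(W)$ of $W$, and those below $W$ contribute $O(h\Delta)=o(W)$ to $\sum x_k$. Therefore

$$2t=(1+o(1))\frac{y^2W^\mu}{4\kappa}+o(W),\qquad\text{so that}\qquad y\sim\sqrt{8\kappa\bar\rho}\;h. \tag{29}$$

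Consider the sequence $r'$ of (21), with $\delta=1/2$. It agrees with $r$ for $k\ge2W$. It also agrees with $r$ for $k\le W/2$, since $D_K-D_{W/2}\asymp h^2$ and hence

$$u_k\ge u_We^{-2(D_{W/2}-D_k)}\ge\lambda e^{-2(D_K-D_k)}.$$

Thus the passage from $r$ to $r'$ is a modification in the interior of $I_i$, and this modification does not depend on the values of $r$ outside $I_i$.

Choose $i_0$ so that all this holds for $i\ge i_0$. For a binary sequence $\iota=(\iota_i)_{i\ge i_0}$, let $r^\iota$ be obtained from $r^0$ by making the modification on each $I_i$ with $\iota_i=1$. The values at the endpoints of the intervals are unchanged, so $r^\iota\in\mathcal R_1$. Call $\iota$ *bad at $i$* if

$$\iota_i=0\ \text{ and }\ R^{\varepsilon_i}(\hat\theta,\Theta,r^\iota)>\Psi/2,\qquad\text{or}\qquad\iota_i=1\ \text{ and }\ R^{\varepsilon_i}(\hat\theta,0,r^\iota)\ge\varepsilon_i^{2\eta}.$$

By Theorem 2, of any two sequences that differ only at $i$, at least one is bad at $i$.

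Give the $\iota_i$ independent fair Bernoulli laws. The risk is a Borel function of $(\theta,\iota)$, so the set of sequences bad at $i$ is analytic and hence measurable for the completed law. Its probability is at least $1/2$. By the reverse Fatou lemma, some $\iota$ is bad at infinitely many $i$.

For this fixed $r^\iota$, regularity excludes the second alternative for all large $i$. The first alternative therefore holds infinitely often. By (28) and (29), the upper limit in (14) at $r^\iota$ is at least

$$\frac\alpha\gamma\sqrt{8\kappa(\eta\gamma-\alpha)} .$$

Letting $\eta\uparrow1$ proves (14). ∎

## REFERENCES

1. *Bauer F., Pereverzev S.* Regularization without preliminary knowledge of smoothness and error behaviour. — European J. Appl. Math., 2005, v. 16, p. 303–317.
2. *Bauer F., Reiß M.* Regularization independent of the noise level: an analysis of quasi-optimality. — Inverse Problems, 2008, v. 24; arXiv:0710.1045.
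3. *Bickel P. J.* Minimax estimation of the mean of a normal distribution subject to doing well at a point. — Recent Advances in Statistics. New York: Academic Press, 1983, p. 511–528.
4. *Brown L. D., Low M. G.* A constrained risk inequality with applications to nonparametric functional estimation. — Ann. Statist., 1996, v. 24, p. 2524–2535.
5. *Butucea C., Matias C.* Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. — Bernoulli, 2005, v. 11, p. 309–340.
6. *Cavalier L., Golubev Yu.* Risk hull method and regularization by projections of ill-posed inverse problems. — Ann. Statist., 2006, v. 34, p. 1653–1677.
7. *Cavalier L., Golubev Y., Lepski O., Tsybakov A.* Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. — Теория вероятн. и ее примен., 2003, т. 48, в. 3.
8. *Cover T. M., Thomas J. A.* Elements of Information Theory. 2nd ed. Hoboken: Wiley, 2006, Ch. 9.
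9. *Golubev Yu.* The principle of penalized empirical risk in severely ill-posed problems. — Probab. Theory Relat. Fields, 2004, v. 130, p. 18–38.
10. *Golubev Yu.* On universal oracle inequalities related to high-dimensional linear models. — Ann. Statist., 2010, v. 38, № 5, p. 2751–2780.
11. *Golubev Yu.* Adaptive spectral regularizations of high dimensional linear models. — Electron. J. Statist., 2011, v. 5; arXiv:1112.5890.
12. *Golubev G. K., Khasminskii R. Z.* A statistical approach to the Cauchy problem for the Laplace equation. — State of the Art in Probability and Statistics. IMS Lecture Notes Monogr. Ser., v. 36, p. 419–433.
13. *Johannes J., Schwarz M.* Adaptive Gaussian inverse regression with partially unknown operator. — arXiv:1204.1226, 2012.
14. *Kindermann S., Pereverzyev S. Jr., Pilipenko A.* The quasi-optimality criterion in the linear functional strategy. — Inverse Problems, 2018, v. 34; arXiv:1709.09444.
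15. *Lepski O. V.* On a problem of adaptive estimation in Gaussian white noise. — Теория вероятн. и ее примен., 1990, т. 35, в. 3, с. 459–470.
16. *Tsybakov A. B.* On the best rate of adaptive estimation in some inverse problems. — C. R. Acad. Sci. Paris, Sér. I, 2000, v. 330, p. 835–840.
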